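\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\declaretheorem[style=plain,numberwithin=section,name=Theorem]{theorem}
\declaretheorem[style=plain,sibling=theorem,name=Lemma]{lemma}
\declaretheorem[style=plain,sibling=theorem,name=Proposition]{proposition}
\declaretheorem[style=plain,sibling=theorem,name=Corollary]{corollary}
\declaretheorem[style=definition,sibling=theorem,name=Definition]{definition}
\declaretheorem[style=definition,sibling=theorem,name=Example]{example}
\declaretheorem[style=remark,sibling=theorem,name=Remark]{remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\flip}{\mathrm{flip}}
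\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Passing Stress Tests Without Counterfactuals:\\
The Sample Complexity of Counterfactual Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor is counterfactually invariant if intervening on an irrelevant attribute never changes its output. Counterfactuals are not observed, so the usual approach is to enforce a conditional independence that invariance implies. This guarantees nothing about individual predictions. We show that invariance itself can be learned from observational data, once the data can be balanced on the attribute. The learner has $N$ models and $M$ candidate procedures for editing inputs (for instance, all short programs), and is not told which procedures produce real counterfactuals. From $n$ examples it builds one predictor that nearly matches the best model. Simultaneously, under every candidate that is a real stress test, this predictor is \emph{no more sensitive than the true regression function}, up to $O(\sqrt{\log M/n})$. The models may all be misspecified and the counterfactuals may be unidentifiable. For purely spurious associations we determine the sample complexity up to universal constants. Excess risk $\varepsilon$, with exact invariance on all but a fraction $\gamma$ of counterfactual pairs, takes $\Theta\big(\log N/\varepsilon+B\log M/(\varepsilon\gamma^2)\big)$ examples, where $B$ measures the imbalance of the attribute.
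\end{abstract}

\section{Introduction}

Suppose we train a model to score movie reviews, and an auditor later rewrites each review so that it describes a different genre. We would like the scores to stay the same. But we have no rewritten reviews to train on, and we do not know how the auditor will write them. Can we still promise that the model will pass?

Veitch, D'Amour, Yadlowsky and Eisenstein \cite{VDYE21} formalized passing such tests as \emph{counterfactual invariance}. They proposed enforcing a conditional independence that invariance implies, its `signature', and they regarded the gap between the two as a basic limit of observational data. Fawkes and Evans \cite{FE23} later showed that no set of independences bounds how often a prediction changes. Guarantees for individual predictions have therefore relied on counterfactual pairs, on a known or identifiable causal mechanism, or on learning the optimal predictor itself. For text and images, each of these is a lot to ask.

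This paper shows that none of them is needed. It is enough that \emph{some} procedure for producing the counterfactuals has a short description. The learner does not have to be told which procedure it is, or ever find out. There are three results.
\begin{enumerate}
\item One predictor can match the best model in any given class while being, under every stress test at once, no more sensitive than the truth (Theorem~\ref{thm:main}). The error for a test depends on the description length of that test. It does not depend on the models or on how hard the prediction problem is.
\item When the association is purely spurious, this predictor is robust to arbitrary reassignments of the attribute (Corollary~\ref{cor:ood}).
\item The rate is optimal, and it leads to the sample complexity of counterfactual invariance in all parameters (Theorem~\ref{thm:complexity}).
\end{enumerate}
The idea is that needless sensitivity leaves a trace in the observed data. If a model reacts to an edit more than the truth does, then its output on the edited input helps to predict its own error on the original. So we train a model whose errors cannot be predicted in this way by any candidate edit. The truth satisfies this requirement for every edit, sensible or not, which is why bad candidates do no harm.

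\paragraph{Counterfactual Sensitivity}
We predict a label $Y\in[0,1]$ from covariates $X$ in a standard Borel space $\cX$. A \emph{predictor} is a measurable map $f:\cX\to[0,1]$. The attribute $Z$ takes finitely many values, $X(z)$ is the input under an intervention setting $Z=z$, and $X=X(Z)$. All of these variables have joint law $P$ in the training population, after any selection.

Fix a reference distribution $q$ on the values of $Z$, such as the uniform one, with $q_{\min}=\min_zq(z)>0$. Draw $Z^\circ,Z^{\circ\circ}$ from $q$, independently of each other and of everything else. Put $X^\circ=X(Z^\circ)$ and $X^{\circ\circ}=X(Z^{\circ\circ})$.

\begin{definition}
The \emph{counterfactual sensitivity} and the \emph{flip rate} of a predictor $f$ are
\[
S(f)=\Big(\tfrac12\EE\big(f(X^\circ)-f(X^{\circ\circ})\big)^2\Big)^{1/2},
\qquad
\flip(f)=P\big(f(X^\circ)\ne f(X^{\circ\circ})\big).
\]
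\end{definition}

Each is zero exactly when $f$ is counterfactually invariant, that is, when $f(X(z))=f(X(z'))$ almost surely for all $z,z'$. We write $\mu$ for the law of $X^\circ$. Norms and inner products are those of $L^2(\mu)$.

\section{Causal Structure}

Causal structure enters in two places. It makes counterfactual pairs exchangeable, and it tells us how to remove the association between $Y$ and $Z$.

\subsection{Editors and Stress Tests}

An \emph{editor} is a randomized map from inputs to inputs, that is, a Markov kernel $K$ on $\cX$. We write $Kf(x)$ for the mean of $f$ over edits of $x$. Word substitutions are editors, and so is a language model with a rewriting prompt.

\begin{definition}
An editor $T$ is a \emph{stress test} if the pair $(X_1,X_2)$ with $X_1\sim\mu$ and $X_2\sim T(X_1,\cdot)$ is exchangeable. The sensitivity of $f$ to $T$ is given by $S_T(f)^2=\frac12\EE(f(X_1)-f(X_2))^2$.
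\end{definition}

Every causal model has its own stress test. Let $T_Z(x,\cdot)$ be the conditional law of $X^{\circ\circ}$ given $X^\circ=x$. The pair $(X^\circ,X^{\circ\circ})$ is exchangeable, so $T_Z$ is a stress test and $S_{T_Z}=S$. In general $T_Z$ is not identified, because it depends on the joint law of the potential outcomes. We measure how well an editor $K$ imitates a test $T$ by the mean total variation distance
\[
d(K,T)=\int\mathrm{TV}\big(K(x,\cdot),T(x,\cdot)\big)\,\mathrm d\mu(x).
\]

\subsection{Removing Non-Causal Associations}

The learner will see each example as a triple $(X,\tilde Y,\omega)$, with a possibly adjusted label $\tilde Y$ and a weight $\omega$. The adjustment should make the data behave like a sample from $\mu$ with some regression function $p$, which we call the \emph{truth}.

\begin{definition}\label{def:bal}
Let $B\ge1$ and $\beta\ge0$. The triple $(X,\tilde Y,\omega)$ is \emph{$(B,\beta)$-balanced} for a predictor $p$ if, for all predictors $f,g$, the variable $u=\omega(\tilde Y-f(X))(g(X)-f(X))$ satisfies
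\[
|u|\le B,\qquad \EE u^2\le B\|g-f\|^2,\qquad
\big|\EE u-\ip{p-f}{g-f}\big|\le\beta\|g-f\|.
\]
\end{definition}

Following \cite{VDYE21}, the association between $Y$ and $Z$ is \emph{purely spurious} if $Y\indep X\mid X_Z^\perp,Z$ for some counterfactually invariant function $X_Z^\perp$ of $X$. The next proposition collects standard adjustments.

\begin{restatable}{proposition}{propBalance}\label{prop:bal}
\leavevmode
\begin{enumerate}
\item Suppose an observed variable $A$, which may include $Y$, satisfies $(Y,\{X(z)\}_z)\indep Z\mid A$ and $q(z)\le B\,P(z\mid A)$ for all $z$. With $\omega=q(Z)/P(Z\mid A)$, the triple $(X,Y,\omega)$ is $(B,0)$-balanced for $p(x)=\EE[Y\mid X^\circ=x]$. With estimated weights $0\le\hat\omega(Z,A)\le2\omega$, it is $(4B,\beta)$-balanced for $p$, where $\beta^2=\EE[\omega(\hat\omega/\omega-1)^2]$.
\item If in addition $A=Y$ and the association is purely spurious, then $p(X)=\EE[Y\mid X_Z^\perp]$ and $S(p)=0$.
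\item Suppose instead that $\{X(z)\}_z\indep Z$, that $q(z)\le B\,P(z)$ for all $z$, and that $\EE[Y\mid X,Z]=\psi(X)+\kappa(Z)$ with $\psi$ counterfactually invariant. With $\omega=q(Z)/P(Z)$ and $\tilde Y=Y-\EE[Y\mid Z]+\EE Y$, the triple is $(4B,0)$-balanced for $p=\psi+\EE\kappa(Z)$, and $S(p)=0$.
\end{enumerate}
\end{restatable}

The choice $A=Y$ covers the anti-causal graph of \cite{VDYE21}. It also covers their causal-direction graph with selection, when $Z$ does not affect $Y$. Part 3 covers the causal direction with an unobserved additive confounder. A general $A$ allows observed common causes of $Z$ and $X$, which those graphs exclude. In the setting of part 1, write $R(f)=\EE(Y-f(X^\circ))^2$ for the balanced risk. It differs from $\|f-p\|^2$ by a constant.

\section{Learning Counterfactually Invariant Predictors}

In the purely spurious case $p$ is invariant, so a learner that recovered $p$ would be done. In realistic problems our models are far from $p$, and then neither balancing nor the signature is enough.

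\begin{example}\label{ex:swap}
Let $Y$ be a fair coin. A review has two sentences, each of which independently reports $Y$ correctly with probability $3/4$. The attribute $Z$ sets their order. The association is purely spurious and $X\indep Z\mid Y$, so every predictor satisfies the signature. Now suppose each of our models reads only one position. The best of them changes its output with probability $3/8$ when the order is reversed, and the only invariant ones are constant.
\end{example}

No criterion for choosing among these models can succeed. Averaging the best one over both orders would, if we knew that this was the right edit. The algorithm below averages over edits without that knowledge.

\paragraph{A Fixed-Point Learner}
Let $\cH$ be a nonempty countable set of predictors (the models) and let $\cK$ be a countable set of editors (the library). Give them prior weights $\pi>0$ with total at most one. Nothing is assumed about the editors. They may destroy the label or produce nonsense.

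The learner plays against a set of bettors. Each bettor $e$ has a proposal $G_ef$ for improving a predictor $f$, a rate $\eta_e$, and an initial wealth $V_0(e)$:
\[
\begin{array}{llll}
e=h\in\cH: & G_ef=h, & \eta_e=1/(8B), & V_0(e)=\pi(h);\\[3pt]
e=(K,j),\ K\in\cK,\ j\ge1: & G_ef=Kf, & \eta_e=2^{-j}/(8B), & V_0(e)=\pi(K)/(j(j+1)).
\end{array}
\]
For $t=1,\dots,n$, let $w_t$ be the probability distribution with $w_t(e)\propto\eta_eV_{t-1}(e)$, and let $f_t$ be the predictor that solves
\begin{equation}\label{eq:fixed}
f_t=\sum_e w_t(e)\,G_ef_t .
\end{equation}
Then read example $t$ and update
\begin{equation}\label{eq:update}
u_t(e)=\omega_t\big(\tilde Y_t-f_t(X_t)\big)\big(G_ef_t(X_t)-f_t(X_t)\big),
\qquad V_t(e)=V_{t-1}(e)\big(1+\eta_eu_t(e)\big).
\end{equation}
The output is $\hat f=\frac1n\sum_tf_t$. It does not need $Z$ at test time.

Equation \eqref{eq:fixed} has a unique solution, because the weight on $\cH$ is positive and so the right side is a contraction in the supremum norm. The solution is the mean of a random walk. Start at $x$ and draw a bettor from $w_t$. If it is an editor, edit the input and draw again. If it is a model, return the model's output on the current input.

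\begin{restatable}{theorem}{thmMain}\label{thm:main}
Suppose the $n$ examples are i.i.d.\ and $(B,\beta)$-balanced for $p$. With probability at least $1-\delta$, all of the following hold together.
\begin{enumerate}
\item For every $h\in\cH$,
\[
\|\hat f-p\|^2\le\|h-p\|^2+2\beta^2+\frac{32B}{n}\log\frac1{\delta\pi(h)}.
\]
\item For every stress test $T$ and every $K\in\cK$, with $b=S_T(p)+2\beta+2\sqrt{d(K,T)}$,
\[
S_T(\hat f)\le b+46\sqrt{\frac Bn\log\frac{\log_2(8+8b\sqrt n)}{\delta\pi(K)}}.
\]
\end{enumerate}
In particular, if $\beta=0$, $S(p)=0$ and $T_Z\in\cK$, then
\[
S(\hat f)\le46\sqrt{\frac Bn\log\frac{3}{\delta\pi(T_Z)}}.
\]
\end{restatable}

Here is the reason. The fixed point makes the bets cancel, so total wealth is conserved and no bettor can win for long. On the other hand, when $\beta=0$, the bettor holding a stress test $T$ has expected payoff
\[
\ip{p-f}{Tf-f}\ \ge\ S_T(f)\big(S_T(f)-S_T(p)\big).
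\]
The left side can be estimated from observed data, while for $T=T_Z$ the right side concerns counterfactual pairs. The payoff has variance at most $2B\,S_T(f)^2$, and this is what gives a squared error of order $1/n$.

\begin{remark}[Description Length]
Let $\cK$ contain all halting randomized programs in a prefix-free language, possibly with calls to a fixed pretrained model. Give a program of length $\ell$ weight $2^{-\ell-1}$. Then, with $\beta=0$, every stress test of length $\ell$ has
\[
S_T(\hat f)\le S_T(p)+O\Big(\sqrt{B\big(\ell+\log(1/\delta)+\log\log n\big)/n}\Big).
\]
This includes tests written after training, by someone who has seen $\hat f$. If $\cX$ is countable, as it is for text, finite lookup tables approximate every kernel in $d$. So $S(\hat f)\le S(p)+o_P(1)$ whatever the counterfactuals are.
\end{remark}

\begin{remark}[When the Attribute Matters]
The theorem does not assume a purely spurious association. If $Z$ really changes what the input says about $Y$, then $\hat f$ may depend on $Z$, but no more than the truth does. The term $S_T(p)$ and its coefficient cannot be improved. Indeed $S_T(\hat f)\ge S_T(p)-\sqrt2\|\hat f-p\|$, and accuracy forces $\hat f$ toward $p$ when $p\in\cH$. When $Z$ is a protected attribute, $S$ measures the violation of counterfactual fairness \cite{KLRS17}.
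\end{remark}

\paragraph{Distance to Exact Invariance}
A predictor might change little under one edit but drift under a long sequence of edits. This can be ruled out at the same rate, with no mixing assumption. Each editor $K$ has a long-run average $K^\infty$, defined without reference to the data (Lemma~\ref{lem:limit}). Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto the counterfactually invariant functions.

\begin{restatable}{corollary}{corExact}\label{cor:exact}
Suppose $\beta=0$, $S(p)=0$ and $T_Z\in\cK$. Run the learner after splitting each weight $\pi(K)$ equally between $K$ and $K^\infty$. With probability at least $1-\delta$, the counterfactually invariant predictor $\Pi\hat f$ satisfies
\[
\|\hat f-\Pi\hat f\|\le46\sqrt{\frac Bn\log\frac{6}{\delta\pi(T_Z)}}.
\]
\end{restatable}

\paragraph{Computation}
The learner only needs to call the models and editors as black boxes.

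\begin{restatable}{proposition}{propCompute}\label{prop:compute}
If $\cH$ and $\cK$ are finite, a variant of the learner makes $\mathrm{poly}(n,|\cH|,|\cK|,\log(1/\delta))$ calls to models and editors in expectation. With probability at least $1-2\delta$, it satisfies the bounds of Theorem~\ref{thm:main} with $\delta/8$ in place of $\delta$. Its output is the mean of a random walk that makes at most $n$ edits in expectation.
\end{restatable}

\section{Performance Out of Domain}

Work in the setting of Proposition~\ref{prop:bal}(1), with exact weights. Let $\mathcal Q$ contain every domain in which $(Y,\{X(z)\}_z)$ has the same law as in training. This includes the causally compatible anti-causal domains of \cite{VDYE21}, where the attribute may depend on the label. It also includes domains where an adversary inspects the model and picks the worst value of $Z$ for each example. The signature gives no protection against these, as Example~\ref{ex:swap} shows. Write $R_Q(f)=\EE_Q(Y-f(X))^2$.

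\begin{restatable}{corollary}{corOOD}\label{cor:ood}
Suppose $S(p)=0$ and $T_Z\in\cK$. With probability at least $1-\delta$, for every $h\in\cH$,
\[
\sup_{Q\in\mathcal Q}\sqrt{R_Q(\hat f)}\le
\sqrt{R(h)+\frac{32B}n\log\frac1{\delta\pi(h)}}
+46\sqrt{\frac{B}{nq_{\min}}\log\frac3{\delta\pi(T_Z)}}.
\]
\end{restatable}

So $\hat f$ does nearly as well in its worst domain as any model does in the balanced domain. The balanced domain belongs to $\mathcal Q$, so $\hat f$ also nearly matches the minimax model in $\cH$.

\section{Optimality}

Counterfactual invariance asks for predictions that are exactly equal. We now determine how much data that takes.

A \emph{problem} consists of spaces for $X$ and $Z$, a reference $q$, at most $N$ models, and at most $M$ editors. A causal model is \emph{admissible} for it if it satisfies Proposition~\ref{prop:bal}(1) with $A=Y$ and constant $B$, its association is purely spurious, and $T_Z\in\cK$. A learner may be randomized. It receives $P(Z\mid Y)$ and $n$ draws of $(X,Y,Z)$, and it may output any predictor $f$. Call the learner \emph{$\varepsilon$-accurate} if $\EE R(f)\le\min_{h\in\cH}R(h)+\varepsilon$ in every admissible causal model. Let $n^*$ be the least $n$ for which every problem has an $\varepsilon$-accurate learner with $\EE\,\flip(f)\le\gamma$ in every admissible causal model.

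\begin{restatable}{theorem}{thmComplexity}\label{thm:complexity}
For all $N,M\ge2$, $B\ge1$, $0<\varepsilon\le1/512$ and $0<\gamma\le1/200$,
\[
n^*=\Theta\left(\frac{\log N}{\varepsilon}+\frac{B\log M}{\varepsilon\gamma^2}\right),
\]
with universal constants. Moreover, for each $n$ there is a problem with a single model on which every $\varepsilon$-accurate learner has
\[
\EE S(f)\ge c\min\Big\{\sqrt\varepsilon,\ \sqrt{B\log M/n}\Big\}
\]
in some admissible causal model, where $c>0$ is universal.
\end{restatable}

The second statement shows that the sensitivity rate in Theorem~\ref{thm:main} is optimal. In the first, $\log N/\varepsilon$ is the cost of ordinary regression, and the other term is the entire cost of invariance. The two add. In particular, the imbalance $B$ does not multiply $\log N$. The number of examples needed from rare groups depends on the complexity of the edit, however large the model class is.

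\section{Related work}

The definitions and the problem come from \cite{VDYE21}. Balancing is used by \cite{MPM+22,PZOR22}, and the fact that the invariant predictor is optimal in the balanced domain appears in \cite{MPM+22,AV23}. Proposition~\ref{prop:bal} is a restatement of such facts. They concern the optimal predictor or the risk across domains, and do not control the counterfactual behavior of a misspecified model. Our results are consistent with the negative results of \cite{FE23}. We construct a particular predictor and bound it relative to the truth, and we do not certify an arbitrary predictor from its independences.

Other guarantees use more information about counterfactuals. Bai et al.\ \cite{BCJ+25} use noisy counterfactual pairs. Ma et al.\ \cite{MMFF23} and Zhou et al.\ \cite{ZLB+24} use estimated counterfactuals, and Generali Lince et al.\ \cite{GGVL26} use a structural model in which counterfactual fairness reduces to conditional demographic parity. Russell et al.\ \cite{RKLS17} allow several candidate causal models and require approximate fairness in all of them. That approach pays for every wrong candidate, and with a rich library it leaves only nearly constant predictors.

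The closest results on unknown invariances are the following. Montasser, Shao and Abbe \cite{MSA24} learn a classifier with low error under as many transformations as possible. This bounds errors rather than changes in individual predictions, and it requires low error to be attainable. Soleymani et al.\ \cite{STJJ26} obtain exact invariance to an unknown bounded-index subgroup of a known finite group, in well-specified regression. Learning which augmentations to average over goes back at least to \cite{BFIW20}, and Tahmasebi and Weber \cite{TW26} analyze test-time averaging over a known group. Theorem~\ref{thm:main} needs no group structure, no well-specified model and no exact symmetry.

The ingredients of the algorithm come from online learning. Choosing forecasts so that a bettor cannot profit is defensive forecasting \cite{VTS05}. Fixed points are used for swap regret in \cite{BM07}, and traders who condition on the forecaster's other outputs appear in \cite{GBC+16}. The update \eqref{eq:update} is the Prod rule with multiple rates \cite{CMS07,GSvE14}. High-probability fast rates for aggregation from second-order bounds, as in part 1 of Theorem~\ref{thm:main}, are known \cite{Win17}. Our editor bettors are distinguishers in the sense of oracle-access outcome indistinguishability \cite{DKR+21}. What we add is that these distinguishers control counterfactual sensitivity, and that the sensitivity in turn controls their variance. An additive indistinguishability error of order $n^{-1/2}$ would only give sensitivity of order $n^{-1/4}$. Finally, the form of the guarantee resembles Donoho's result that soft thresholding is at least as smooth as the signal \cite{Don95}.

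\section{Discussion}

Counterfactual invariance can be learned from observational data, at a cost set by the description length of the stress test. The causal graph still matters, because it determines how to balance the data. The structural equations do not have to be known or identified.

There are three main limitations. The running time is polynomial in the size of the library, so for a library of all short programs the result is only statistical. The guarantees are for square loss. And the sensitivity of the truth remains an assumption: the theorem compares $S(\hat f)$ with $S(p)$, but it does not verify that $S(p)=0$. A natural next question is whether the optimal rate can be reached with only an optimization oracle over the editors.

\appendix
\section{Proofs}

\subsection{Balancing}

\propBalance*
\begin{proof}
(1) Let $P^\circ$ have density $\omega$ with respect to $P$. Conditioning on $A$ shows that, for bounded measurable $F$,
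\[
\EE\big[\omega F(Y,\{X(z)\}_z,Z)\big]=\sum_{z'}q(z')\,\EE F(Y,\{X(z)\}_z,z').
\]
So under $P^\circ$, the variables $(Y,\{X(z)\}_z)$ keep their law and $Z\sim q$ is independent of them. In particular $(X,Y)$ has the law of $(X^\circ,Y)$, which gives $\EE u=\ip{p-f}{g-f}$. Since $\omega\le B$, we have $|u|\le B$ and $\EE u^2\le B\,\EE[\omega(g-f)^2(X)]=B\|g-f\|^2$.

Estimated weights multiply $u$ by $\hat\omega/\omega\in[0,2]$. By Cauchy--Schwarz under $P^\circ$, this changes the mean by at most $\beta\|g-f\|$.

(2) Here $\omega$ is a positive function of $(Y,Z)$. So the conditional law of $X$ given $(Y,X_Z^\perp,Z)$ is the same under $P$ and $P^\circ$, and $Y\indep X\mid X_Z^\perp,Z$ holds under $P^\circ$ too. Since $X_Z^\perp$ is a function of $\{X(z)\}_z$, the pair $(Y,X_Z^\perp)$ keeps its law under $P^\circ$ and is independent of $Z$. Therefore
\[
\EE^\circ[Y\mid X,Z]=\EE^\circ[Y\mid X_Z^\perp,Z]=\EE[Y\mid X_Z^\perp].
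\]
The right side is a counterfactually invariant function of $X$, so it equals $p(X)$.

(3) Let $\Psi$ be the common value of the $\psi(X(z))$. It is independent of $Z$. Hence $\EE[Y\mid Z]=\EE\Psi+\kappa(Z)$, and so $\EE[\tilde Y\mid X,Z]=p(X)$. Independence also gives $\Psi+\kappa(z)\in[0,1]$ almost surely for every $z$. Averaging over $z$ shows that $p\in[0,1]$ outside a $\mu$-null set. The weights give $X$ the law $\mu$, and $|\tilde Y-f(X)|\le2$. The three bounds follow as in (1).
\end{proof}

\subsection{The Fixed-Point Learner}

We need two lemmas. The first says that excess sensitivity is a good bet.

\begin{lemma}\label{lem:edge}
Let $T$ be a stress test, $K$ an editor, and $\tau=d(K,T)$. For all predictors $f,p$,
\[
\ip{p-f}{Kf-f}\ge S_T(f)^2-S_T(f)S_T(p)-\tau,
\qquad
\|Kf-f\|\le\sqrt2\,S_T(f)+\sqrt\tau.
\]
\end{lemma}

\begin{proof}
Let $(X_1,X_2)$ be the exchangeable pair of $T$. For any bounded $g$, exchangeability gives
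\begin{equation}\label{eq:dirichlet}
\ip{g}{f-Tf}=\EE\big[g(X_1)(f(X_1)-f(X_2))\big]
=\tfrac12\EE\big[(g(X_1)-g(X_2))(f(X_1)-f(X_2))\big].
\end{equation}
Thus $\ip{f}{f-Tf}=S_T(f)^2$, and $\ip{p}{f-Tf}\le S_T(p)S_T(f)$ by Cauchy--Schwarz. Jensen's inequality gives $\|Tf-f\|^2\le2S_T(f)^2$. This proves the lemma for $K=T$.

In general, $|Kf(x)-Tf(x)|\le\mathrm{TV}(K(x,\cdot),T(x,\cdot))\le1$. So $Kf-Tf$ has $L^1(\mu)$ norm at most $\tau$ and $L^2(\mu)$ norm at most $\sqrt\tau$. Since $|p-f|\le1$, both claims follow.
\end{proof}

The second lemma says that no bet stays good. Let $m_t(e)$ and $\nu_t(e)$ be the conditional expectations of $u_t(e)$ and $u_t(e)^2$ given everything before round $t$.

\begin{lemma}\label{lem:bets}
With probability at least $1-\delta$, every bettor $e$ satisfies
\[
\sum_{t=1}^nm_t(e)\le2\eta_e\sum_{t=1}^n\nu_t(e)+\frac1{\eta_e}\log\frac1{\delta V_0(e)^2}.
\]
\end{lemma}

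\begin{proof}
We have $|\eta_eu_t(e)|\le1/8$, so all wealths are positive. Evaluating \eqref{eq:fixed} at $X_t$ gives $\sum_e\eta_eV_{t-1}(e)u_t(e)=0$. Total wealth is therefore constant, and it starts at no more than one. Hence, for every $e$,
\begin{equation}\label{eq:budget}
V_0(e)\prod_{t=1}^n\big(1+\eta_eu_t(e)\big)\le1.
\end{equation}
For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. So the conditional mean of $(1+\eta_eu_t(e))^{-1}$ is at most $\exp(-\eta_em_t(e)+2\eta_e^2\nu_t(e))$. It follows that
\[
D(e)=\prod_{t=1}^n\frac{\exp\big(\eta_em_t(e)-2\eta_e^2\nu_t(e)\big)}{1+\eta_eu_t(e)}
\]
has mean at most one. Apply Markov's inequality to $\sum_eV_0(e)D(e)$. With probability at least $1-\delta$, we get $V_0(e)D(e)\le1/\delta$ for all $e$. Multiply this by \eqref{eq:budget} and take logarithms.
\end{proof}

\thmMain*
\begin{proof}
Work on the event of Lemma~\ref{lem:bets}. The predictor $f_t$ is independent of example $t$, so Definition~\ref{def:bal} applies to $m_t(e)$ and $\nu_t(e)$ with $f=f_t$ and $g=G_ef_t$.

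\emph{Accuracy.} Fix $h$. Put $\Delta_t=\|f_t-p\|^2-\|h-p\|^2$ and $a_t=\|h-f_t\|$, so that $\ip{p-f_t}{h-f_t}=(\Delta_t+a_t^2)/2$. Since $\beta a_t\le a_t^2/4+\beta^2$,
\[
m_t(h)\ge\Delta_t/2+a_t^2/4-\beta^2,\qquad 2\eta_h\nu_t(h)\le a_t^2/4.
\]
Lemma~\ref{lem:bets} then gives
\[
\frac1n\sum_t\Delta_t\le2\beta^2+\frac{16B}n\log\frac1{\delta\pi(h)^2}.
\]
Part 1 follows by convexity of $f\mapsto\|f-p\|^2$.

\emph{Sensitivity.} Fix $T$ and $K$, and let $\tau=d(K,T)$. Put
\[
s_t=S_T(f_t),\qquad s^2=\frac1n\sum_ts_t^2,\qquad
L=\log\frac{\log_2(8+8b\sqrt n)}{\delta\pi(K)},\qquad r^2=\frac{32BL}n.
\]
Since $S_T$ is a seminorm, $S_T(\hat f)\le\frac1n\sum_ts_t\le s$. As $8\sqrt{32}<46$, it suffices to show $s\le b+8r$. We may assume $s>b+r$.

Choose $j\ge1$ so that $\lambda=2^{-j}$ satisfies
\[
\frac{r}{4(b+r)}<\lambda\le\frac r{2(b+r)}.
\]
Because $r\ge1/\sqrt n$, we have $j+1<\log_2(8+8b\sqrt n)$. So the bettor $e=(K,j)$ has $\log(1/(\delta V_0(e)^2))\le4L$. By Lemma~\ref{lem:edge},
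\begin{align*}
m_t(e)&\ge s_t^2-S_T(p)s_t-\tau-\beta(\sqrt2s_t+\sqrt\tau),\\
2\eta_e\nu_t(e)&\le\tfrac\lambda4(4s_t^2+2\tau)\le\lambda s_t^2+\tau/4.
\end{align*}
Substituting into Lemma~\ref{lem:bets} and dividing by $n$ gives
\[
(1-\lambda)s^2\le\big(S_T(p)+\sqrt2\beta\big)s+\tfrac54\tau+\beta\sqrt\tau+\frac{r^2}\lambda
\ \le\ bs+\frac{r^2}\lambda .
\]
The last step uses $\sqrt\tau\le b/2\le s/2$. Now $\lambda s>r/4$, so $(1-\lambda)s\le b+4r$. Finally $(1-\lambda)^{-1}\le1+2\lambda$, and therefore
\[
s\le b+4r+\frac{r}{b+r}(b+4r)\le b+8r .
\]
The last claim of the theorem is the case $T=K=T_Z$ and $b=0$.
\end{proof}

\subsection{Consequences}

\begin{lemma}\label{lem:limit}
Each editor $K$ determines an editor $K^\infty$ with the following property. In any causal model with $K=T_Z$, the editor $K^\infty$ is a stress test, and $K^\infty f=\Pi f$ holds $\mu$-almost everywhere for each bounded measurable $f$.
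\end{lemma}

\begin{proof}
Since $\cX$ is standard Borel, we can fix a compact metric that generates its $\sigma$-algebra. Let $K^\infty(x,\cdot)$ be the weak limit of $\frac1k\sum_{i<k}K^i(x,\cdot)$ where the limit exists, and the point mass at $x$ elsewhere. Convergence can be checked on a countable dense set of continuous functions, so this is a measurable kernel.

We use the Hopf--Dunford--Schwartz ergodic theorem \cite{Kre85}. If a Markov kernel $K$ preserves $\mu$ and $f$ is bounded and measurable, then $\frac1k\sum_{i<k}K^if$ converges $\mu$-almost everywhere to the orthogonal projection of $f$ onto $\{g\in L^2(\mu):Kg=g\}$.

For $K=T_Z$, this subspace is $\{g:S(g)=0\}$, because $S(g)^2=\ip{g}{g-Kg}$ and $\|Kg-g\|^2\le2S(g)^2$. So the projection is $\Pi$. Applying the theorem to the countable dense set shows that the weak limit exists almost everywhere, and that $K^\infty f=\Pi f$ for continuous $f$. A monotone class argument extends this to bounded measurable $f$. Since $\Pi$ is self-adjoint, $K^\infty$ is a stress test.
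\end{proof}

\corExact*
\begin{proof}
Let $T=T_Z^\infty$. By \eqref{eq:dirichlet} and Lemma~\ref{lem:limit}, $S_T(f)^2=\ip{f}{f-\Pi f}=\|f-\Pi f\|^2$. In particular $S_T(p)=0$. Apply Theorem~\ref{thm:main} with $K=T$, which has prior weight at least $\pi(T_Z)/2$.
\end{proof}

\propCompute*
\begin{proof}
The sensitivity bound is trivial for $b\ge1$, so its proof only needs bettors with $j\le\log_2(4+4\sqrt n)$. Discard the others. Modify the walk so that, before each draw, it stops with probability $1/(n+1)$ and returns $1/2$. It then makes at most $n$ edits in expectation, and its mean $f_t$ satisfies
\[
\sum_ew_t(e)(G_ef_t-f_t)=(f_t-1/2)/n .
\]
Hence $|\sum_ew_t(e)u_t(e)|\le B/n$.

Estimate $f_t(X_t)$ and each $Kf_t(X_t)$ by averaging $O\big(n^2\log(2n(|\cK|+1)/\delta)\big)$ walks. By Hoeffding's inequality, with probability at least $1-\delta$ every estimate is within $1/n$ of its target. Update the wealths using the resulting payoffs $\tilde u_t(e)$.

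Applying $|u|\le B$ to the constant predictors $0$ and $1$ gives $|\omega\tilde Y|\le B$ and $|\omega(\tilde Y-1)|\le B$. So $|\omega(\tilde Y-y)|\le B$ for all $y\in[0,1]$, and $|\omega|\le2B$. Thus $|\tilde u_t(e)|\le B$ and $|\tilde u_t(e)-u_t(e)|\le4B/n$. Since $\eta_e\le1/(8B)$, total wealth grows by a factor of at most $1+1/n$ in each round, and also
\[
1+\eta_eu_t(e)\le(1+1/n)\big(1+\eta_e\tilde u_t(e)\big).
\]
So \eqref{eq:budget} holds with $\exp(2)<8$ on the right. This was the only use of \eqref{eq:fixed}, and the rest of the proof is unchanged.
\end{proof}

\corOOD*
\begin{proof}
For a predictor $f$, let $\bar f=\sum_zq(z)f(X(z))$. Jensen's inequality gives $\EE(Y-\bar f)^2\le R(f)$. Also,
\[
\EE\max_z\big(f(X(z))-\bar f\big)^2\le\frac1{q_{\min}}\EE\sum_zq(z)\big(f(X(z))-\bar f\big)^2=\frac{S(f)^2}{q_{\min}}.
\]
Both expectations are the same in every $Q\in\mathcal Q$. By the triangle inequality, $\sqrt{R_Q(f)}\le\sqrt{R(f)}+S(f)/\sqrt{q_{\min}}$. Now apply Theorem~\ref{thm:main}.
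\end{proof}

\subsection{Sample Complexity}

\thmComplexity*
\begin{proof}[Proof of the upper bound]
Below, $C$ denotes universal constants. Split the sample in half and use uniform priors.

\emph{Step 1: one candidate per editor.} For each $K\in\cK$, replace every input $X$ in the first half by a draw $X'\sim K^\infty(X,\cdot)$. Run the learner on the triples $(X',Y,1)$, with models $\cH$, no editors, and $B=1$. Call the output $h_K$.

Take $K=T_Z$ and a bounded $g$. The law of $X$ is absolutely continuous with respect to $\mu$, and $\Pi g(X)=\Pi g(X^\circ)$ almost surely. Also $\Pi p=p$ by Proposition~\ref{prop:bal}(2). So Lemma~\ref{lem:limit} gives
\[
\EE g(X')=\ip{1}{\Pi g}=\ip1g,\qquad \EE[Yg(X')]=\ip{p}{\Pi g}=\ip pg.
\]
Thus these triples are $(1,0)$-balanced for $p$. Integrating the tail bound of Theorem~\ref{thm:main} gives $\EE R(h_{T_Z})\le\min_hR(h)+C\log N/n$.

\emph{Step 2: invariance.} Run the learner on the second half, weighted as in Proposition~\ref{prop:bal}(1), with models $\{h_K\}_K$ and library $\cK$. Condition on step 1 and integrate the tail bounds again. The output satisfies
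\[
\EE R(\hat f)\le\min_hR(h)+C\,\frac{\log N+B\log M}n,\qquad
\EE S(\hat f)\le C\sqrt{\frac{B\log M}n}.
\]

\emph{Step 3: rounding.} Let $\alpha=1/\lceil\varepsilon^{-1/2}\rceil$, so that $\sqrt\varepsilon/2\le\alpha\le\sqrt\varepsilon$. Draw a single $U$ uniformly from $[0,1)$ and output the predictor $f=\alpha\lfloor\hat f/\alpha+U\rfloor$. At each $x$, the value $f(x)$ has mean $\hat f(x)$ and variance at most $\alpha^2/4$. So rounding adds at most $\varepsilon/4$ to the expected risk. The probability over $U$ that $f(x)\ne f(x')$ is at most $|\hat f(x)-\hat f(x')|/\alpha$. Hence
\[
\EE\,\flip(f)\le\frac{\sqrt2\,\EE S(\hat f)}\alpha\le C\sqrt{\frac{B\log M}{n\varepsilon}}.
\]
Both requirements are met at the stated sample size.
\end{proof}

\begin{proof}[Proof of the lower bounds]
We use Assouad's method \cite{Tsy09} in the following form. Let the causal models be indexed by $\xi\in\{\pm1\}^k$. Suppose that changing one coordinate of $\xi$ changes the law of the sample by at most $1/2$ in KL divergence, and hence, by Pinsker's inequality, by at most $1/2$ in total variation. Suppose that losses $\ell_{i,\pm}(f)\ge0$ satisfy $\ell_{i,+}(f)+\ell_{i,-}(f)\ge\zeta$ for all $i$ and $f$. Then
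\begin{equation}\label{eq:assouad}
\max_\xi\ \EE_\xi\,\frac1k\sum_i\ell_{i,\xi_i}(f)\ge\zeta/4.
\end{equation}
Indeed, for two indices that differ only at $i$, the two expected $i$th losses sum to at least $\zeta(1-\mathrm{TV})\ge\zeta/2$, and we average over $i$ and $\xi$. We also use $\mathrm{KL}(\mathrm{Bern}(x)\,\|\,\mathrm{Bern}(y))\le\frac{16}3(x-y)^2$ for $y\in[\frac14,\frac34]$.

\emph{The cost of invariance.} Put
\[
k=\lfloor\log_2M\rfloor,\qquad a=\sqrt{32\varepsilon}\le\tfrac14,\qquad
\varphi=\min\Big\{\tfrac13,\ \sqrt{3Bk/(32na^2)}\Big\}.
\]
Let $I$ be uniform on $\{1,\dots,k\}$, and let $W$ be an independent uniform angle on the circle. Given these, let $Y\sim\mathrm{Bern}(\frac12+a\cos W)$. Let $Z\sim\mathrm{Bern}(1/(2B))$ be independent of $(I,W,Y)$, and let $q$ be uniform on $\{0,1\}$. In causal model $\xi$,
\[
X(z)=(I,\ z,\ W+\varphi\xi_Iz).
\]
The association is purely spurious, with $X_Z^\perp=(I,W)$. Let $\cK$ consist of the $2^k$ corresponding tests $T_Z$, so that all these causal models are admissible. The only model in $\cH$ is $h(i,z,\theta)=\frac12+a\cos\theta$. For every $\xi$,
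\[
\|h-p\|^2=\tfrac12a^2(1-\cos\varphi)\le a^2\varphi^2/4.
\]

The law of $(X,Z)$ does not depend on $\xi$. Changing $\xi_i$ affects the label only at inputs $(i,1,\theta)$, where it moves the conditional mean by $\pm2a\sin\theta\sin\varphi$. So the KL divergence between neighboring sample laws is at most
\[
n\cdot\frac1{2Bk}\cdot\frac{16}3\cdot2a^2\varphi^2\le\frac12.
\]

Clipping a predictor to $[\frac12-a,\frac12+a]$ does not increase its risk, sensitivity or flip rate. So we may write $f(i,z,\theta)=\frac12+aF_{i,z}(\theta)$ with $|F_{i,z}|\le1$. For a uniform angle $\Theta$ and fixed $f$, define
\[
\Gamma_{i,\pm}=\EE\big|F_{i,0}(\Theta\mp\varphi)-F_{i,1}(\Theta)\big|,\qquad
\rho_i=\EE\big(F_{i,0}(\Theta)-\cos\Theta\big)^2.
\]
Expanding the square gives $2\EE[F_{i,0}(\Theta)\cos\Theta]\ge\frac12-\rho_i$. By the triangle inequality and $|\sin|\le1$,
\begin{align*}
\Gamma_{i,+}+\Gamma_{i,-}
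&\ge\EE\big[\big(F_{i,0}(\Theta-\varphi)-F_{i,0}(\Theta+\varphi)\big)\sin\Theta\big]\\
&=2\sin\varphi\;\EE[F_{i,0}(\Theta)\cos\Theta]\ \ge\ (\tfrac12-\rho_i)\sin\varphi .
\end{align*}
In words, an accurate predictor cannot be invariant to both directions of shift. Apply \eqref{eq:assouad} to $\ell_{i,\pm}=\Gamma_{i,\pm}+\frac12\rho_i\sin\varphi$, with $\zeta=\frac12\sin\varphi$. Write $\bar\Gamma=\frac1k\sum_i\Gamma_{i,\xi_i}$ and $\bar\rho=\frac1k\sum_i\rho_i$. For some $\xi$,
\[
\EE_\xi\bar\Gamma+\tfrac12\sin\varphi\;\EE_\xi\bar\rho\ge\tfrac18\sin\varphi.
\]
The inputs with $z=0$ give $\|f-p\|^2\ge a^2\bar\rho/2$. So an $\varepsilon$-accurate learner has
\[
\EE_\xi\bar\rho\le\varphi^2/2+2\varepsilon/a^2\le\tfrac1{18}+\tfrac1{16}<\tfrac18,
\]
and hence $\EE_\xi\bar\Gamma\ge\frac1{16}\sin\varphi$.

For fixed $f$, the variable $|f(X(0))-f(X(1))|$ has mean $a\bar\Gamma$ and is at most $2a$. Also $Z^\circ\ne Z^{\circ\circ}$ with probability $1/2$. So $\flip(f)\ge\bar\Gamma/4$ and $S(f)\ge a\bar\Gamma/2$, which gives
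\[
\EE_\xi\,\flip(f)\ge\frac{\sin\varphi}{64},\qquad \EE_\xi S(f)\ge\frac{a\sin\varphi}{32}.
\]
Since $\sin\varphi\ge\varphi/2$, the second inequality is the claimed bound on sensitivity. For the first, note that $\sin(1/3)/64>1/200$. So an expected flip rate of at most $\gamma$ forces $\varphi<1/3$ and $\varphi\le128\gamma$. By the definition of $\varphi$, this means $n=\Omega(B\log M/(\varepsilon\gamma^2))$.

\emph{The cost of accuracy.} This is the standard bound. Let $k=\lfloor\log_2N\rfloor$ and $a=2\sqrt\varepsilon$. Let $X(z)=I$ be uniform on $\{1,\dots,k\}$ for every $z$, let $Z\sim q$ be independent, and let $\cK$ contain only the identity. Take $Y\sim\mathrm{Bern}(\frac12+a\xi_I)$, and let $\cH$ consist of these $2^k$ regression functions.

The losses $\ell_{i,\pm}=(f(i)-\frac12\mp a)^2$ sum to at least $2a^2$. Neighboring sample laws have KL divergence at most $64na^2/(3k)$. If $n\le3k/(512\varepsilon)$, then \eqref{eq:assouad} gives expected excess risk at least $a^2/2=2\varepsilon$ for some $\xi$. So $n^*=\Omega(\log N/\varepsilon)$. The larger of the two lower bounds is at least half their sum.
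\end{proof}

\end{document}
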